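# Sharp volume-drift estimates for a discontinuous Galerkin level-set method in topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set methods for topology optimization must keep the amount of material fixed while the interface moves. Gong, Zhang and Zhu recently proposed to do this through one scalar constraint on the velocity, and they bounded the drift of the regularized volume during a semi-discrete discontinuous Galerkin update. Their bound is $O(h^{2/3})$ when the smoothing width $\gamma$ and the transport time $T$ are comparable to the mesh size $h$. We prove that on quasi-uniform meshes the worst-case drift is, up to constants, exactly
$$T^2+\frac{h^3T}{(h+\gamma)(h^2+\gamma+T)}.$$
This holds in two and three dimensions, for every polynomial degree $k\ge1$, and both for the semi-discrete scheme and for backward Euler with any number of steps. The upper bound extends to all shape-regular meshes when $\gamma\gtrsim h$, and it is $O(h^2)$ in the regime above. We also bound the drift accumulated over any number of fully discrete updates.

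## 1 Introduction

Topology optimization seeks the distribution of a limited amount of material that optimizes an objective governed by a partial differential equation. In the level-set approach [2–4], the material region is a sublevel set of a function, and this function is transported by a descent velocity. The prescribed volume is commonly maintained by multiplier or penalty updates. It can also be restored after transport by shifting the level-set function; see, e.g., [5].

Gong, Zhang and Zhu [1] instead constrain the velocity so that the regularized volume is stationary at the start of each update. For exact transport over a time $T$ they prove a drift of order $T^2$. For the piecewise linear upwind discontinuous Galerkin (DG) semi-discretization and uniformly Lipschitz velocities, their main estimate [1, Theorem 3.5] bounds the drift by
$$Ce^{CT}\big(\gamma+(h^2+hT)^{1/3}+\beta T(h^2+T^2)^{1/3}\big),\tag{1.1}$$
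where $\beta$ bounds the divergence of the velocity. This quantity does not vanish as $T\to0$. For $\gamma\simeq T\simeq h$ it is of order $h^{2/3}$, which exceeds the distance travelled by the interface. A fully discrete bound is anticipated in [1] but is not proved there.

Other analyses concern smooth level-set functions. The $L^2$ order $k+\frac12$ of the upwind DG method is due to Johnson and Pitkäranta [6], and Loch [7] obtained it for a fully discrete level-set scheme. Reusken and Loch [8] deduced interface and volume errors from such a bound for a streamline-diffusion method. These results do not apply here, because a piecewise affine velocity produces a level-set function that is in general only Lipschitz.

In this paper we determine the worst-case drift of the method of [1]. Set
$$\mathcal R:=\frac{h^3T}{(h+\gamma)(h^2+\gamma+T)},\qquad\text{so that }\mathcal R\le h^2.\tag{1.2}$$
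Our results are the following.

- On quasi-uniform meshes, and on all shape-regular meshes if $\gamma\gtrsim h$, one semi-discrete or fully discrete update has drift at most $C(T^2+\mathcal R)$ (Theorem 3.7). No CFL condition is needed.
- This bound is attained for all small $h,\gamma,T$ and every degree $k\ge1$ (Theorem 5.2).
- The term $\mathcal R$ can be avoided. On quasi-uniform meshes with $\gamma\ge h$, a continuous starting value gives a drift of order $T^2$ (Corollary 3.9).
- On all shape-regular meshes, the drift accumulated up to time $t$ with time step $\tau$ is at most $Ce^{Ct}\big(\beta tT+(h^2+(h+\tau)t)^{1/2}\big)$, uniformly in $\gamma$ (Theorem 4.1).

Several tools are borrowed. Weighted energy estimates go back to [9] and were applied to DG methods in [10, 11]. Writing backward Euler as an average of the semigroup is classical; see [12]. Random characteristics were used for the upwind scheme in [13]. From [1] we take the narrow-band argument and the observation that a piecewise affine velocity leaves only face terms in the DG residual.

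Section 2 describes the scheme. Section 3 treats one update and Section 4 treats many. The lower bound is proved in Section 5, and Section 6 concludes.

## 2 The volume-controlled level-set update

### 2.1 Assumptions

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedron with a conforming, shape-regular simplicial mesh $\mathcal T_h$, and let $h=\max_K h_K$. Let $U_h$ be the space of discontinuous piecewise polynomials of degree $k\ge1$, and let $\Pi$ be the $L^2$ projection onto $U_h$. Derivatives of discontinuous functions are taken elementwise. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(D)$ product and norm. We freely use inverse inequalities, the $L^\infty$ stability of $\Pi$, and the standard estimate
$$h_K^{-1}\|z-\Pi z\|_{L^\infty(K)}+\|\nabla(z-\Pi z)\|_{L^\infty(K)}\le Ch_K^{j-1}|z|_{W^{j,\infty}(K)},\qquad j=1,2.\tag{2.1}$$

The material function $M=M_\gamma$ of [1] is determined by
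$$M'(s)=-\gamma^{-2}\big((s+\gamma)_+-2s_++(s-\gamma)_+\big),\qquad M(s)=\int_{-\gamma}^{\gamma}|M'(c)|\,\mathbf 1_{\{s<c\}}\,dc.\tag{2.2}$$
Thus $|M'|$ is a probability density, $|M'|\le\gamma^{-1}$ and $|M''|\le\gamma^{-2}$. The regularized volume is $\mathcal V(z):=\int_DM(z)\,dx$.

Fix $C_0\ge1$ and $r>0$, and put $D_j:=\{x\in D:|\phi_0(x)|<jr\}$. The velocity $V$ and the initial level-set function $\phi_0$ satisfy the following conditions.

**(A1)** $V$ is continuous and piecewise affine, and $|V|$ and its Lipschitz constant are at most $C_0$. Moreover, $V\cdot n=0$ on $\partial D$, and the flow $X_t$ of $V$ maps $D$ onto itself.

**(A2)** $\phi_0$ is $C_0$-Lipschitz and $D_4\Subset D$. In $D_4$, the function $\phi_0$ is $C^2$ with $|\nabla\phi_0|=1$ and $|\nabla^2\phi_0|\le C_0$.

Condition (A2) holds under the hypotheses of [1], where $\phi_0$ is the signed distance near a compact $C^2$ interface and is bounded away from zero elsewhere; see [14, Section 14.6]. Unless stated otherwise, constants depend only on $D,k,C_0,r$ and the shape regularity.

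The discrete starting value is $u:=\Pi\phi_0$, and the velocity obeys the constraint of [1]:
$$\int_DM(u)\,\nabla\cdot V\,dx=0.\tag{2.3}$$

### 2.2 Spatial discretization

On $\partial K$, let $z^+$ be the trace from $K$, let $z^-$ be the trace from the neighbor, and put $[z]=z^+-z^-$. Define
$$\langle f\rangle:=\sum_K\int_{\partial K\setminus\partial D}(-V\cdot n_K)_+\,f\,ds .$$
Since $\sum_K\int_{\partial K}(V\cdot n_K)z^+\,ds=-\langle[z]\rangle$, the upwind form has the two expressions
$$B(z,v):=(V\cdot\nabla z,v)+\langle[z]v^+\rangle=-(z,\nabla\cdot(Vv))-\langle z^-[v]\rangle.\tag{2.4}$$
For elementwise Lipschitz $z$ and Lipschitz $w$, the same integration by parts gives
$$-\int_DV\cdot\nabla z\,dx=\langle[z]\rangle+\int_Dz\,\nabla\cdot V\,dx,\tag{2.5}$$
$$B(z,wz)=\tfrac12\langle w[z]^2\rangle-\tfrac12(\nabla\cdot(wV),z^2).\tag{2.6}$$
Define $A:U_h\to U_h$ by $(Az,v)=B(z,v)$. For $z\in U_h$, both $V\cdot\nabla z$ and $\nabla\cdot(Vz)$ belong to $U_h$, and scaling gives
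$$\|Az\|_{L^\infty(K)}\le C\big(\|\nabla z\|_{L^\infty(K)}+h_K^{-1}\|[z]\|_{L^\infty(\partial K\setminus\partial D)}\big).\tag{2.7}$$

### 2.3 Time discretization

The update is $\phi_h^T=e^{-TA}u$ in the semi-discrete case and $\phi_h^T=(I+\tau A)^{-m}u$, $T=m\tau$, for backward Euler. Its drift is
$$\mathcal D:=\mathcal V(\phi_h^T)-\mathcal V(u).$$

By (2.6) with $w=1$, we have $\|e^{-sA}\|\le e^{Cs}$. Hence $(I+\tau A)^{-1}=\int_0^\infty\tau^{-1}e^{-s/\tau}e^{-sA}\,ds$ for small $\tau$, and so
$$\phi_h^T=\mathbb E\,e^{-SA}u.\tag{2.8}$$
Here $S=T$ in the semi-discrete case. For backward Euler, $S$ is a sum of $m$ independent exponential variables of mean $\tau$. In both cases $\mathbb ES=T$.

Any sum $S$ of independent exponential variables with means $\tau_j$ satisfies
$$\mathbb Ee^{\alpha S}=\prod_j(1-\alpha\tau_j)^{-1}\le e^{2\alpha\mathbb ES}\qquad\text{if }0\le\alpha\tau_j\le\tfrac12\text{ for all }j.\tag{2.9}$$
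We write $\Theta(t)$ for any factor of the form $C(1+t/T)^Ce^{Ct}$. Taking $\alpha=C+1/(4T)$ shows that $\mathbb E\Theta(S)\le C$ for small $T$, uniformly in $m$.

## 3 Regularized-volume drift over one update

Fix $\chi\in C_c^\infty(-4r,4r)$ with $\chi=1$ on $[-3r,3r]$, and set
$$\nu:=\chi(\phi_0)\nabla\phi_0,\qquad g:=V\cdot\nu,\qquad\varphi_s:=\phi_0-sg .$$
Both $\nu$ and $g$ are uniformly Lipschitz and compactly supported in $D$.

### 3.1 Narrow-band and weighted estimates

**Lemma 3.1 (Band estimate).** *Let $\varphi$ be Lipschitz, with $|\varphi-\phi_0|\le r/2$ in $D$ and $\nabla\varphi\cdot\nabla\phi_0\ge\frac12$ a.e. in $D_2$. Then, for $|c|\le r/2$ and $s>0$,*
$$|\{|\varphi-c|\le s\}|\le Cs,\qquad\int_D(s+|\varphi-c|)^{-2}dx\le C/s .$$

*Proof.* The first bound is trivial for $s>r/2$. Otherwise the set lies in $D_2$. Let $y$ be $\varphi-c$ truncated to $[-s,s]$. Then
$$\tfrac12|\{|\varphi-c|\le s\}|\le\int_D\nu\cdot\nabla y\,dx=-\int_Dy\,\nabla\cdot\nu\,dx\le Cs.$$
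The second bound follows from the first by the layer-cake formula. □

All our errors $\xi(t)\in U_h$ solve an equation of the form
$$(\partial_t\xi,v)+B(\xi,v)=(f,v)+\langle\rho^-[v]\rangle\qquad\forall v\in U_h,\tag{3.1}$$
with $f(t)\in U_h$ and $\rho(t)$ elementwise Lipschitz. Put $\hat\rho|_K:=h_K^{-1}\|\rho\|_{L^\infty(K)}$ and $\|z\|_w^2:=\int_Dwz^2\,dx$.

For example, let $\phi(t)=\phi_0\circ X_{-t}$ be the exact solution, and set
$$\xi=e^{-tA}u-\Pi\phi(t),\qquad\rho=\Pi\phi(t)-\phi(t).\tag{3.2}$$
By consistency, the left side of (3.1) equals $-B(\rho,v)$. Since $\rho\perp U_h$, the second expression in (2.4) gives (3.1) with $f=0$.

**Lemma 3.2 (Weighted stability).** *Let $0\le t\le t_*$, $\sigma_*\ge h$ and $\sigma_*^2\ge ht_*>0$. Let $w>0$ be Lipschitz on $[0,t]\times\overline D$, with*
$$|\nabla w|\le Cw/\sigma_*,\qquad\partial_tw+V\cdot\nabla w\le Cw/t_*.$$
*Then every solution of (3.1) satisfies*
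$$\|\xi(t)\|_w^2\le Ce^{Ct_*}\Big(\|\xi(0)\|_w^2+\int_0^t\big(t_*\|f\|_w^2+\min\{h,t_*\}\|\hat\rho\|_w^2\big)\,ds\Big).$$
*The velocity may be piecewise constant in time, provided each value satisfies (A1).*

*Proof.* Since $\sigma_*\ge h$, the weight is comparable to $w_K:=\max_Kw$ on $K$ and its neighbors. Test (3.1) with $v=\Pi(w\xi)=w\xi+\eta$. On $K$ we have $\eta=(\Pi-I)((w-w_K)\xi)$, so
$$|\eta|\le Ch_K\sigma_*^{-1}w_K\|\xi\|_{L^\infty(K)}.$$
Inverse inequalities give
$$\langle w^{-1}(\eta^\pm)^2\rangle\le Ch\sigma_*^{-2}\|\xi\|_w^2\le Ct_*^{-1}\|\xi\|_w^2,\qquad\langle w(\rho^-)^2\rangle\le Ch\|\hat\rho\|_w^2.\tag{3.3}$$
Because $\eta\perp U_h$, we have $B(\xi,\eta)=\langle[\xi]\eta^+\rangle$. By (2.6),
$$\frac12\frac d{dt}\|\xi\|_w^2+\frac12\langle w[\xi]^2\rangle=\frac12\big(\partial_tw+\nabla\cdot(wV),\xi^2\big)-\langle[\xi]\eta^+\rangle+(f,w\xi)+\langle\rho^-[v]\rangle .$$
By (3.3) and Young's inequality, the first three terms on the right total at most
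$$\tfrac14\langle w[\xi]^2\rangle+C(1+t_*^{-1})\|\xi\|_w^2+t_*\|f\|_w^2 .$$
We bound the last term in two ways. Writing $[v]=w[\xi]+[\eta]$ and using (3.3) gives
$$|\langle\rho^-[v]\rangle|\le\tfrac14\langle w[\xi]^2\rangle+Ct_*^{-1}\|\xi\|_w^2+Ch\|\hat\rho\|_w^2 .$$
Using instead $|v|\le Cw_K\|\xi\|_{L^\infty(K)}$ on $K$ gives
$$|\langle\rho^-[v]\rangle|\le C\|\hat\rho\|_w\|\xi\|_w\le t_*^{-1}\|\xi\|_w^2+Ct_*\|\hat\rho\|_w^2 .$$
Use the first bound if $h\le t_*$ and the second otherwise, and apply Gronwall's inequality. □

### 3.2 From level-set errors to volume errors

For the rest of Section 3, let $0<h,\gamma,T\le\varepsilon_0$, with $\varepsilon_0$ a sufficiently small constant. Set
$$\sigma:=h+T,\qquad\lambda:=h+\gamma,\qquad\delta:=(|\phi_0|-\gamma)_+,\qquad\Lambda:=\max_{K\cap D_2\ne\emptyset}\frac{\gamma+h}{\gamma+h_K}.$$
The factor $\Lambda$ is bounded if the mesh is quasi-uniform. It is also bounded on every mesh if $\gamma\gtrsim h$.

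An elementwise Lipschitz function $z$ is called *admissible* if there is a Lipschitz function $\varphi$ with
$$|z-\varphi|\le Ch,\quad|\varphi-\phi_0|\le CT\quad\text{in }D,\qquad|\nabla(z-\phi_0)|+|\nabla(\varphi-\phi_0)|\le C\sigma\quad\text{in }D_2.$$
Lemma 3.1 applies to such a $\varphi$. For $0\le s\le T$, both $\varphi_s$ and $u-sg$ are admissible with $\varphi=\varphi_s$.

**Lemma 3.3 (Linear comparison).** *Let $z$ be admissible.*

*(a) If $|\xi|\le C\sigma$ in $D$ and $|\xi|\le\epsilon$ in $D_2$, then $\|M(z+\xi)-M(z)\|_{L^1}\le C\Lambda\epsilon$. In particular, $\|M'(z)\|_{L^1}\le C\Lambda$.*

*(b) If $\xi\in U_h$, then*
$$\|M(z+\xi)-M(z)\|_{L^1}\le C\Lambda\lambda^{-1/2}\|e^{-\delta/(2\sigma)}\xi\|+C\|\xi/(\sigma+\delta)\|^2 .$$

*Proof.* Choose $C_1\ge1$ such that $|z-\phi_0|\le C_1\sigma/2$ and, in case (a), $|\xi|\le C_1\sigma/4$. Call an element *near* if it meets $\{\delta\le C_1\sigma\}$. Near elements lie in $D_2$.

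On all other elements, $|z|-\gamma\ge\delta/2$. There, $M(z+\xi)\ne M(z)$ forces $|\xi|\ge\delta/2\ge(\sigma+\delta)/4$. This is impossible in case (a). In case (b) it occurs on a set of measure at most $16\|\xi/(\sigma+\delta)\|^2$.

Let $K$ be near, fix $x_K\in K$, and put $\xi^*|_K=\|\xi\|_{L^\infty(K)}$. The derivative of $z$ in the fixed direction $\nabla\phi_0(x_K)$ is at least $\frac12$ on the convex set $K$. By Fubini's theorem,
$$|\{x\in K:|z-c|\le\xi^*\}|\le Ch_K^{d-1}\xi^*\qquad\text{for every }c.$$
Using (2.2), $0\le M\le1$ and $|M'|\le\gamma^{-1}$, we obtain
$$\int_K|M(z+\xi)-M(z)|\,dx\le C|K|\min\Big\{1,\frac{\xi^*}{h_K},\frac{\xi^*}\gamma\Big\}\le C\Lambda|K|\frac{\xi^*}{\lambda+\xi^*}.$$
The integral vanishes unless $|\varphi|\le C\lambda+\xi^*$ throughout $K$.

In case (a), Lemma 3.1 bounds the total volume of these elements by $C(\lambda+\epsilon)$, which proves the first claim. The second follows by taking $\xi\equiv\epsilon\to0$.

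In case (b), the sum over near elements is at most
$$C\Lambda\int_{\rm near}\frac{\xi^*}{\lambda+|\varphi|}\,dx\le C\Lambda\lambda^{-1/2}\|\xi\|_{L^2({\rm near})},$$
by Cauchy–Schwarz, Lemma 3.1 and an inverse inequality. Finally, $\delta\le C\sigma$ on near elements. □

**Lemma 3.4 (Volume error caused by a residual).** *Let $\xi$ solve (3.1) for $t\ge0$. Suppose that, for numbers $E_1,E_2\ge0$, we have pointwise in $D$*
$$\xi(0)^2+T^2f(t)^2+T\min\{h,T\}\,\hat\rho(t)^2\le\Theta(t)\big(E_1^2+E_2^2\,\mathbf 1_{D\setminus D_2}\big).$$
*Then, for every admissible $z$,*
$$|\mathcal V(z+\mathbb E\xi(S))-\mathcal V(z)|\le C\Lambda(\sigma/h)^{1/2}(E_1+\sigma^3E_2)+C(E_1^2/\sigma^2+E_2^2).$$

*Proof.* Given $t$, put $t_*=\max\{t,T\}$ and $\sigma_*=h+t_*$. Both $t_*/T$ and $\sigma_*/\sigma$ lie between $1$ and $1+t/T$. Lemma 3.2 applies to the time-independent weights
$$w_1=e^{-\delta/\sigma_*},\qquad w_2=(\sigma_*+\delta)^{-2}.$$
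Lemma 3.1 gives $\int_Dw_1\,dx\le C(\gamma+\sigma_*)$, and clearly $w_2\le\sigma^{-2}$. Outside $D_2$ we have $\delta\ge r$, so $w_1\le C\sigma_*^7$ and $w_2\le C$ there. Hence
$$\|e^{-\delta/(2\sigma)}\xi(t)\|^2\le\Theta(t)\big((\gamma+\sigma)E_1^2+\sigma^7E_2^2\big),\qquad\|\xi(t)/(\sigma+\delta)\|^2\le\Theta(t)\big(E_1^2/\sigma^2+E_2^2\big).$$
By Jensen's inequality, $\mathbb E\xi(S)$ satisfies the same bounds with $C$ in place of $\Theta(t)$. Now apply Lemma 3.3(b) and use $(\gamma+\sigma)/\lambda\le\sigma/h$. □

### 3.3 Expansions of the drift

**Lemma 3.5 (General expansion).** *We have*
$$\mathcal D=\mathcal V(u-Tg)-\mathcal V(u)+O(\Lambda T\sigma)=\int_0^T\big\langle[M(u-sg)]\big\rangle\,ds+O(\Lambda T\sigma).$$

*Proof.* The flow satisfies $|X_{-t}(x)-x|\le C_0t$ and $|\nabla X_{-t}-I|\le e^{C_0t}-1$. Hence $|\phi(t)-\phi_0|\le Ct$ and $|\nabla\phi(t)|\le Ce^{Ct}$ in $D$. Moreover,
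$$|\nabla(\phi(t)-\phi_0)|\le Cte^{Ct},\qquad|\phi(t)-\phi_0+tg|\le Ct^2\qquad\text{in }D_3.\tag{3.4}$$
Indeed, for $t\le r/(2C_0^2)$, the ball of radius $C_0t$ about a point of $D_3$ lies in $D_4$, and (3.4) follows from the chain rule and the Hessian bound. For larger $t$ it follows from the global bounds.

Take $\xi$ and $\rho$ from (3.2). Applying (2.1) to $\phi_0$ and $\phi(t)-\phi_0$ separately gives $\hat\rho\le\Theta(t)\sigma$ in $D_2$ and $\hat\rho\le\Theta(t)$ elsewhere. Thus Lemma 3.4 applies with
$$E_2=(T\min\{h,T\})^{1/2},\qquad E_1=\sigma E_2,\qquad\text{and}\quad(\sigma/h)E_2^2\le2T^2.\tag{3.5}$$

Let $\bar\phi=\mathbb E\phi(S)$. By (2.1) and (3.4), $\Pi\bar\phi$ is admissible with $\varphi=\bar\phi$. By (2.8), $\phi_h^T=\Pi\bar\phi+\mathbb E\xi(S)$. Therefore $\mathcal V(\phi_h^T)=\mathcal V(\Pi\bar\phi)+O(\Lambda T\sigma)$. Next,
$$\Pi\bar\phi-(u-Tg)=\Pi(\bar\phi-\phi_0+Tg)+T(g-\Pi g)$$
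is $O(T\sigma)$ in $D_2$ and $O(T)$ in $D$. Lemma 3.3(a) now gives the first equality.

For the second, put $z_s=u-sg$. Where $M'(z_s)\ne0$ we have $g=V\cdot\nabla z_s+O(\sigma)$. Lemma 3.3(a) and (2.5) yield
$$\frac d{ds}\mathcal V(z_s)=-\int_DM'(z_s)g\,dx=\langle[M(z_s)]\rangle+\int_DM(z_s)\nabla\cdot V\,dx+O(\Lambda\sigma).$$
The last integral is $O(\Lambda s)$ by (2.3) and Lemma 3.3(a). Integrating over $[0,T]$ finishes the proof. □

When the mesh resolves the transition layer, the remainder $O(hT)$ is too large, and a finer expansion is needed.

**Lemma 3.6 (Expansion for a resolved layer).** *Let $\theta>0$, $\gamma\ge\theta h$ and $T\le h$. With constants depending also on $\theta$,*
$$\mathcal D=TQ+O(T^2+Th^3/\gamma),\qquad Q:=\big\langle[u]\,\big((I-\Pi)M'(\phi_0)\big)^+\big\rangle,\qquad|Q|\le Ch^3/\gamma^2 .$$

*Proof.* Here $\Lambda\le1+1/\theta$.

*Step 1: linearization in time.* By (2.1) and (2.7), $|Au|\le C$ in $D$. On an element meeting $D_2$ we have $|[u]|\le Ch_K^2$, so the face part of $Au$ is $O(h_K)$ and $|Au-g|\le Ch_K$.

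Define $G\in U_h$ to be $Au$ on these elements and $\Pi g$ on all others. Then $|G-g|\le Ch_K$ on every $K$. Since $g$ is Lipschitz, it follows that $|\nabla G|\le C$ and $|[G]|\le Ch_K$. Hence $|AG|\le C$ by (2.7).

The function $\xi=e^{-tA}u-u+tG$ solves (3.1) with $\xi(0)=0$, $\rho=0$ and $f=G-Au+tAG$. Put $H(s):=\mathcal V(u-sG)$. Lemma 3.4 with $z=u-TG$, $E_1=T^2$ and $E_2=T$ gives
$$\mathcal D=H(T)-H(0)+O(T^2+h^3T).\tag{3.6}$$

*Step 2: the second derivative.* The function $H'$ is Lipschitz, and $H''(s)=\int_DM''(u-sG)G^2\,dx$ for a.e. $s\in(0,T)$. In $D_2$,
$$|u-sG-\varphi_s|\le Ch^2,\qquad|G^2-g^2\,\nu\cdot\nabla\varphi_s|\le Ch .$$
Since $M''$ is piecewise constant, $M''(u-sG)=M''(\varphi_s)$ unless $\varphi_s$ is within $Ch^2$ of $\{0,\pm\gamma\}$. By Lemma 3.1, this exceptional set has measure $O(h^2)$, and $\|M''(\varphi_s)\|_{L^1}\le C/\gamma$. Therefore
$$H''(s)=\int_Dg^2\nu\cdot\nabla M'(\varphi_s)\,dx+O\Big(\frac{h^2}{\gamma^2}+\frac h\gamma\Big)=-\int_DM'(\varphi_s)\nabla\cdot(g^2\nu)\,dx+O(1)=O(1).$$
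It follows that $H(T)-H(0)=TH'(0)+O(T^2)$.

*Step 3: the first derivative.* Since $G=Au$ where $M'(u)\ne0$, we have $H'(0)=-B(u,\Pi M'(u))$. The volume term of $B(u,\Pi M'(u))$ equals $\int_DV\cdot\nabla M(u)\,dx$, because $V\cdot\nabla u\in U_h$. By (2.5) and (2.3),
$$H'(0)=\big\langle[M(u)]-[u]\,(\Pi M'(u))^+\big\rangle.\tag{3.7}$$
Only elements contained in $\{|\phi_0|\le C\lambda\}$ contribute to (3.7) or to $Q$. Their total volume is $O(\gamma)$. On each of them, $\int_{\partial K}|[u]|\,ds\le Ch|K|$ and
$$[M(u)]=[u]\big(M'(\phi_0)+O(h^2/\gamma^2)\big),\qquad\Pi M'(u)=\Pi M'(\phi_0)+O(h^2/\gamma^2).$$
Thus $H'(0)=Q+O(h^3/\gamma)$, which proves the expansion.

It remains to bound $Q$. If $\phi_0$ avoids the values $0,\pm\gamma$ on $K$, then $M'$ is affine on $\phi_0(K)$, so $|(I-\Pi)M'(\phi_0)|\le Ch^2/\gamma^2$ on $K$. Such elements contribute $O(h^3/\gamma)$. The other elements have total volume $O(h)$, and $|(I-\Pi)M'(\phi_0)|\le Ch/\gamma^2$ on them. They contribute $O(h^3/\gamma^2)$. □

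### 3.4 The drift estimate

**Theorem 3.7 (Sharp regularized-volume drift).** *Assume (A1), (A2) and (2.3). There are constants $\varepsilon_0,C>0$ such that, for all $0<h,\gamma,T\le\varepsilon_0$,*
$$|\mathcal V(\phi_h^T)-\mathcal V(u)|\le C\Lambda\Big(T^2+\frac{h^3T}{(h+\gamma)(h^2+\gamma+T)}\Big).\tag{3.8}$$
*The estimate holds for the semi-discrete scheme and for backward Euler, uniformly in the number of steps.*

*Proof.* If $T\le h\le\gamma$, then $h^3T/\gamma^2\le6\mathcal R$, and Lemma 3.6 gives the result.

In every other case, either $T\ge h$ or both $T\le h$ and $\gamma\le h$. Then
$$T\sigma+\frac{h^2T}{h^2+\gamma+T}\le C(T^2+\mathcal R).\tag{3.9}$$
Put $F(s)=\mathcal V(\varphi_s)$. In $D_2$ we have $g=V\cdot\nabla\varphi_s+sV\cdot\nabla g$. Integration by parts, (2.3) and Lemma 3.3(a) give
$$F'(s)=\int_D\big(M(\varphi_s)-M(u)\big)\nabla\cdot V\,dx-s\int_DM'(\varphi_s)V\cdot\nabla g\,dx=O\big(\Lambda(s+h^2)\big).\tag{3.10}$$
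By Lemma 3.5, it follows that $\mathcal D=I_T+O(\Lambda T\sigma)$, where
$$I_T:=\mathcal V(u-Tg)-\mathcal V(u)-\mathcal V(\varphi_T)+\mathcal V(\phi_0).$$
Pairing these four terms in two different ways and using Lemma 3.3(a) gives $|I_T|\le C\Lambda\min\{h^2,T\}$. If $\gamma\ge h^2$, we also have
$$|I_T|\le C\int_0^T\|M'(u-sg)-M'(\varphi_s)\|_{L^1}\,ds\le CTh^2/\gamma,$$
because the difference is $O(h^2/\gamma^2)$ and is supported in a set of measure $O(\gamma)$. If $\gamma<h^2$, then $T<Th^2/\gamma$. In either case,
$$|I_T|\le C\Lambda\min\{h^2,\,T,\,Th^2/\gamma\}\le C\Lambda\frac{h^2T}{h^2+\gamma+T}.$$
Together with (3.9), this proves (3.8). □

**Corollary 3.8 (Distance from the prescribed volume).** *If, in addition, $|\mathcal V(\phi_0)-V_0|\le C\gamma^2$, as in [1, Corollary 3.6], then*
$$|\mathcal V(\phi_h^T)-V_0|\le C\Lambda(\gamma^2+h^2+T^2).$$
*For $\gamma\simeq h$ and $T=O(h)$, this is $O(h^2)$ on every shape-regular mesh.*

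*Proof.* Lemma 3.3(a) gives $|\mathcal V(u)-\mathcal V(\phi_0)|\le C\Lambda h^2$. Combine this with (3.8) and $\mathcal R\le h^2$. □

**Corollary 3.9 (Continuous starting value).** *Assume (A1) and (A2). Let the mesh be quasi-uniform, $h\le\gamma\le\varepsilon_0$ and $T\le\varepsilon_0$. In the scheme, in $\mathcal D$ and in (2.3), replace $u$ by the continuous piecewise affine interpolant $u^c$ of $\phi_0$. Then $|\mathcal D|\le CT^2$, with $C$ depending also on the quasi-uniformity constant.*

*Proof.* The interpolant satisfies (2.1). If $T\le h$, repeat the proof of Lemma 3.6 with $G=Au^c$ on all of $D$. Then $f=tAG$, with $|AG|\le C$ in $D_2$ and $|AG|\le C/h$ elsewhere. We may therefore take $E_1=T^2$ and $E_2=T^2/h$, and the remainder in (3.6) becomes $O(T^2)$. Step 2 is unchanged, and (3.7) vanishes because $u^c$ has no jumps.

If $T\ge h$, the initial error $\xi(0)=u^c-u$ satisfies the hypothesis of Lemma 3.4 with the values (3.5). The first part of the proof of Lemma 3.5 gives
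$$\mathcal V(\phi_h^T)=\mathcal V(u-Tg)+O(T^2)=F(T)+O(T^2).$$
Also $\mathcal V(u^c)=F(0)+O(h^2)$, and (3.10) holds with $u^c$ in place of $u$. □

**Remark 3.10.** The mesh term has four regimes.

| Range | Size of $\mathcal R$ |
|---|---|
| $T\le h\le\gamma$ | $h^3T/\gamma^2$ |
| $h^2+T\le\gamma\le h$ | $h^2T/\gamma$ |
| $h^2+\gamma\le T\le h$ | $h^2$ |
| $\gamma+T\le h^2$ | $T$ |

For fixed $h$ and $\gamma$, the bound passes from second to first order as $T$ decreases. This is compatible with [1, Table 1], where the observed order of the maximal drift falls from $1.80$ to $1.02$. The leading terms in Lemmas 3.5 and 3.6 do not depend on the number of time steps. They arise from the jumps of $u$.

## 4 Accumulated drift over many updates

Let $0=t_0<\dots<t_N=t$ with $t_n-t_{n-1}\le T$, and let $\phi_h^0=u$. The $n$th update transports $\phi_h^{n-1}$ to $\phi_h^n$ with a velocity $V^n$, without reinitialization. Either all updates are semi-discrete, in which case we set $\tau=0$, or they use backward Euler steps of length at most $\tau$.

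**Theorem 4.1 (Accumulated drift).** *Assume (A2) and $0<\gamma\le r/2$, and let $\tau$ be below a sufficiently small constant. Suppose that each $V^n$ satisfies (A1), $|\nabla\cdot V^n|\le\beta$ and $\int_DM(\phi_h^{n-1})\nabla\cdot V^n\,dx=0$, where $\beta\le dC_0$. Then, on every shape-regular mesh,*
$$|\mathcal V(\phi_h^N)-\mathcal V(\phi_h^0)|\le Ce^{Ct}(\beta tT+\mu),\qquad\mu:=\big(h^2+(h+\tau)t\big)^{1/2},$$
*with $C$ independent of $N$ and $\gamma$.*

*Proof.* Regard the velocities as given, and let $\phi$ be the exact solution that they generate. We first prove
$$\|M(\phi_h^n)-M(\phi(t_n))\|_{L^1}\le Ce^{Ct}\mu,\qquad0\le n\le N.\tag{4.1}$$
For $n=0$, this follows from $|u-\phi_0|\le Ch$, (2.2) and Lemma 3.1. Since the right side increases with $t$, it suffices to treat $n=N$.

*Step 1: random durations.* Number all time steps by $j=1,\dots,L$, with lengths $\tau_j$ and velocities $V_j$. Let $S_j$ be independent exponential variables of mean $\tau_j$, and let $S=\sum_jS_j$. Let $\tilde\phi_h$ and $\tilde\phi$ be the semi-discrete and exact solutions obtained by running each $V_j$ for the time $S_j$. As in (2.8), $\phi_h^N=\mathbb E\tilde\phi_h(S)$. In the semi-discrete case we keep the deterministic durations, so that $\tilde\phi=\phi$.

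Let $Y_j$ and $y_j$ be the random and deterministic backward characteristics at the end of step $j$, with $Y_L=y_L=x$. Put $Z_j=Y_j-y_j$. Then $|Z_{j-1}-Z_j|\le C_0(S_j+\tau_j)$. Since $S_j$ is independent of $Y_j$, the conditional mean of this increment given $Y_j$ is
$$-\tau_j\big(V_j(Y_j)-V_j(y_j)\big)+O(\tau_j^2).$$
Hence $\mathbb E|Z_{j-1}|^2\le(1+C\tau_j)\mathbb E|Z_j|^2+C\tau_j^2$. As $\phi_0$ is Lipschitz, we obtain
$$\mathbb E|\tilde\phi(S,x)-\phi(t,x)|^2\le Ce^{Ct}\mu^2\qquad\text{for all }x\in D.\tag{4.2}$$

*Step 2: a transported weight.* Fix $|c|\le\gamma$, and put $t_*=\max\{S,t\}$ and $\sigma_*=\mu t_*/t$. Then $\sigma_*\ge h$ and $\sigma_*^2\ge ht_*$. The weight
$$w(s)=\big(e^{C_0t_*}\sigma_*+|\tilde\phi(s)-c|\big)^{-2}$$
is constant along characteristics and satisfies $|\nabla w|\le2C_0w/\sigma_*$. The Jacobian of the flow is at most $e^{Cs}$, so Lemma 3.1 gives $\int_Dw\,dx\le Ce^{Cs}/\mu$.

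Apply Lemma 3.2 to $\tilde\phi_h-\Pi\tilde\phi$, for which $f=0$ and $\hat\rho\le Ce^{Cs}$. Add the projection error, which is bounded pointwise by $Ce^{Cs}h$. Since $h^2+ht\le\mu^2$, this gives
$$\int_D\frac{|\tilde\phi_h(S)-\tilde\phi(S)|^2}{(\mu+|\tilde\phi(S)-c|)^2}\,dx\le C(1+S/t)^Ce^{C(S+t)}\mu.\tag{4.3}$$
By (2.9), the expectation of the right side is at most $Ce^{Ct}\mu$.

*Step 3: averaging.* By (4.2),
$$\mathbb E(\mu+|\tilde\phi(S)-c|)^2\le Ce^{Ct}(\mu+|\phi(t)-c|)^2.$$
Write $\phi_h^N-\phi(t)=\mathbb E(\tilde\phi_h(S)-\tilde\phi(S))+\mathbb E(\tilde\phi(S)-\phi(t))$. Estimate the first term by Cauchy–Schwarz in the expectation and (4.3). Estimate the second by (4.2) and the transported band estimate. The result is
$$\int_D\frac{|\phi_h^N-\phi(t)|^2}{(\mu+|\phi(t)-c|)^2}\,dx\le Ce^{Ct}\mu .$$
On the symmetric difference of $\{\phi_h^N<c\}$ and $\{\phi(t)<c\}$, either $|\phi(t)-c|\le\mu$ or the last integrand is at least $\frac14$. This set therefore has measure at most $Ce^{Ct}\mu$. Integrating against $|M'(c)|\,dc$ proves (4.1).

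*Step 4: the constraint.* For $t_{n-1}<s<t_n$,
$$\frac d{ds}\mathcal V(\phi(s))=\int_D\big(M(\phi(s))-M(\phi_h^{n-1})\big)\nabla\cdot V^n\,dx .$$
Since $|\phi(s)-\phi(t_{n-1})|\le Ce^{Ct}T$, the band estimate and (2.2) give $\|M(\phi(s))-M(\phi(t_{n-1}))\|_{L^1}\le Ce^{Ct}T$. By (4.1), the derivative is then bounded by $C\beta e^{Ct}(T+\mu)$. Integrate over $[0,t]$ and use (4.1) at both endpoints. □

**Remark 4.2.** For one semi-discrete update, Theorem 4.1 gives $Ce^{CT}\big(\beta T^2+(h^2+hT)^{1/2}\big)$. This improves (1.1) with no condition on $\Lambda$. For fixed total time, the accumulated drift tends to zero as $h,T\to0$.

## 5 Optimality of the drift estimate

### 5.1 A family of examples

Write $x=(x_1,x')$. Triangulate the facets of the unit lattice cubes in a translation-invariant way. Then cone the boundary of each cube $j+[0,1]^d$ from the interior point $j+(\frac12,a_\pm)$. Here $a_\pm\in(0,1)^{d-1}$, and $a_+$ is used when $j_1$ is even. This conforming *reference mesh* has period $2$ in $x_1$ and period $1$ in the other variables. Let $\hat\Pi$ be the associated projection. The following lemma is proved in Appendix A.

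**Lemma 5.1 (A nonzero mean jump).** *There are $a_\pm$ and $p\in C_c^\infty((0,1)^{d-1})$ such that, regarding $p$ as a periodic function of $x'$,*
$$J:=\int_{(0,1)^{d-1}}\big(\hat\Pi p(0^+,x')-\hat\Pi p(0^-,x')\big)\,dx'\ne0 .$$

*Mesh and interface.* Fix a smooth bounded domain that agrees with $\{x_1<0\}$ in $[-30,30]^d$. Let $D$ be a cube with integer vertices that contains this domain and $[-30,30]^d$ in its interior. Mesh $D$ by the reference mesh scaled by $\ell=1/n$, where $n$ is a large integer.

Put $\omega(x')=\ell^2p(x'/\ell)$ on $[0,1]^{d-1}$ and $\omega=0$ elsewhere. Replace the flat part of the boundary by the graph $x_1=-\omega(x')$, and let $\psi$ be the signed distance to the resulting interface. These interfaces satisfy a uniform two-sided ball condition. Hence $\phi_0=\psi+c$ satisfies (A2) with constants independent of $\ell$ and of the small shift $c$. Near its zero set, $\psi+c$ is again a signed distance function.

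Let $\mathcal B=[-10,10]^d$. The graph has slope $O(\ell)$, so the distance to it and the vertical distance have ratio $1+O(\ell^2)$. Consequently, in $\mathcal B$,
$$|\psi-x_1-\omega|\le C\ell^2(|x_1|+\ell^2),\qquad[\Pi\psi]=[\Pi\omega]+O\big(\ell^2(|x_1|+\ell)\big).\tag{5.1}$$
Moreover, $\psi=x_1$ at all points of $\mathcal B$ with $x'\notin(-1,2)^{d-1}$.

*Velocity.* Choose $\chi_1\in C_c^\infty(-3,3)$ equal to $1$ on $[-1,1]$, and $\chi_2\in C_c^\infty((-3,3)^{d-1})$ equal to $1$ on $[-1,2]^{d-1}$. Set
$$W^0(x)=\chi_1(x_1)\big(\chi_2(x')e_1+\partial_2\chi_2(x')e_2\big),\qquad W(x)=W^0(x)-W^0(x+6e_2).$$
Let $V$ be the piecewise affine interpolant of $W$. It satisfies (A1), is supported in $[-9,9]^d$, and equals $e_1$ on $P:=[-1,1]\times[-1,2]^{d-1}$.

On $P$ we have $\nabla\cdot V=0$, and on $\mathcal B\setminus P$ we have $M(u)=M(x_1+c)$. The integral in (2.3) therefore equals $\int_{\mathcal B}M(x_1+c)\nabla\cdot V\,dx$. It vanishes because the two translated copies cancel. Thus (2.3) holds exactly.

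### 5.2 The lower bound

**Theorem 5.2 (Optimality).** *Let $d\in\{2,3\}$ and $k\ge1$. There are a cube $D$ and positive constants $C_0,r,c_*,\varepsilon_1$ with the following property. Let $0<h,\gamma,T\le\varepsilon_1$, and take either the semi-discrete scheme or backward Euler with any number of steps. Then there are a uniformly shape-regular mesh with $c_*h\le h_K\le h$ and data satisfying (A1), (A2) and (2.3) such that*
$$|\mathcal D|\ge c_*(T^2+\mathcal R).$$
*Near its zero set, $\phi_0$ is the signed distance to a smooth closed hypersurface.*

*Proof.* We use the examples above with $\ell\simeq h$ and $\sqrt d\,\ell\le h$, so that $\Lambda\le C$. The constant $c_*>0$ may decrease from line to line. It suffices to find one example with $|\mathcal D|\ge c_*T^2$ and another with
$$|\mathcal D|\ge c_*\mathcal R-CT^2,\tag{5.2}$$
because the larger of the two drifts then has the required size. Since $\mathcal R\le h^2$, inequality (5.2) is trivial whenever $T$ exceeds a fixed multiple of $h$.

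*Step 1: the term $T^2$.* Take $n=\lceil\sqrt d/h\rceil$, replace $\omega$ by zero, and let $c=0$. Then $u=\phi_0=x_1$ on $\mathcal B$. Here $V_1$ and $W_1$ denote first components. The exact solution is
$$\phi(t)=\phi_0-tV_1+\zeta(t),\qquad\zeta(t)=-\int_0^t(V_1\circ X_{-s}-V_1)\,ds .$$
Put $q=W\cdot\nabla W_1$. Since $W$ is smooth and $\|V-W\|_{W^{1,\infty}}\le C\ell$, the flow bounds give
$$|\nabla\zeta(t)|\le Ce^{Ct}t(\ell+t),\qquad|\zeta(t)-\tfrac12t^2q|\le Ct^2(\ell+t).$$
The function $\phi_0-tV_1$ is piecewise affine on $\mathcal B$, and $V=0$ near and outside $\partial\mathcal B$. Thus the error $\xi$ in (3.2) solves (3.1) with $\rho=(\Pi-I)\zeta$, for which $\hat\rho\le\Theta(t)T\sigma$.

Apply Lemma 3.4 with $z=\Pi\mathbb E\phi(S)$, $E_1=T\sigma(T\min\{h,T\})^{1/2}$ and $E_2=0$, and then apply Lemma 3.3(a). This gives
$$\mathcal D=\mathcal V(u-\kappa)-\mathcal V(u)+O(T^2\sigma),\qquad\kappa:=TV_1-\tfrac12\mathbb E(S^2)\,q .$$
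For $|x_1|\le1$ we have $|\kappa|\le CT$ and $|\partial_1\kappa|\le CT\ell$, because $W$ does not depend on $x_1$ there. The substitution $y_1=x_1-s\kappa$ yields
$$\mathcal V(u-\kappa)-\mathcal V(u)=\int_0^1\!\!\int_{\mathcal B}|M'(x_1-s\kappa)|\,\kappa\,dx\,ds=\int_{\mathcal B}|M'(x_1)|\,\kappa\,dx+O(T^2\ell).$$
The contribution of $V_1$ cancels between the two copies. In the same strip, $q$ is the sum of two translates of $(\partial_2\chi_2)^2$. Hence
$$\mathcal D=-\mathbb E(S^2)\int(\partial_2\chi_2)^2\,dx'+O(T^2\sigma).$$
Since $\mathbb E(S^2)\ge T^2$, we get $|\mathcal D|\ge c_*T^2$ for small $\varepsilon_1$.

*Step 2: a thin layer.* Suppose $\gamma<\theta_1h$, where $\theta_1$ is a small constant fixed below. We may also assume $T<\theta_1h$. Keep the same $n$, use the perturbed interface, and write $\mathcal D(c)$ for the drift with $\phi_0=\psi+c$. We average over the shift $c$.

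By (5.1), there is a constant $C_2\ge1$ such that $b:=C_2(\ell^2+\gamma+T)$ satisfies
$$|\Pi\psi-sg-x_1|+\gamma\le b\qquad\text{in }\mathcal B,\quad0\le s\le T.$$
Note that $b/\ell\le C(\theta_1+h)$. On the faces in $\mathcal B$, define
$$\Phi_s:=\int_{-b}^b[M(\Pi\psi+c-sg)]\,dc .$$
This function vanishes outside $P$ and wherever $|x_1|>2b$. In the remaining strip, $V=e_1$ and $g$ does not depend on $c$. Since $\int M'=-1$, we have $|\Phi_s|\le|[\Pi\psi]|\le C\ell^2$. On the plane $x_1=0$ the integral covers the whole transition of $M$, so $\Phi_s=-[\Pi\psi]$ there.

By (5.1) and Lemma 5.1, this plane contributes $-J\ell^2+O(\ell^3)$ to $\langle\Phi_s\rangle$. All other faces that meet the strip are transversal to it, and their total area inside it is $O(b/\ell)$. Thus $\langle\Phi_s\rangle=-J\ell^2+O(\ell b)$. Lemma 3.5 now gives
$$\int_{-b}^b\mathcal D(c)\,dc=-J\ell^2T+O(\ell bT).$$
Fix $\theta_1$, and take $\varepsilon_1$ small, so that the remainder is at most $|J|\ell^2T/2$. Then some $c\in[-b,b]$ satisfies
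$$|\mathcal D(c)|\ge\frac{|J|\ell^2T}{4b}\ge c_*\mathcal R .$$

*Step 3: a resolved layer.* Suppose $\gamma\ge\theta_1h$. On the reference mesh, define
$$\Psi(\alpha):=\sum_K\int_{\partial K}(-e_1\cdot n_K)_+\,[\hat\Pi p]\,\big((I-\hat\Pi)(x_1-\alpha)_+\big)^+\,ds,$$
where the sum runs over the column $\mathbb R\times(0,1)^{d-1}$. Only the cube cut by the plane $x_1=\alpha$ contributes.

Let $\alpha>0$ be small. In the cube $0<x_1<1$, we may replace $(x_1-\alpha)_+$ by $(\alpha-x_1)_+$, since they differ by an affine function. The latter has projection $O(\alpha^2)$, equals $\alpha$ on the inflow facet $x_1=0$, and has integral $O(\alpha^2)$ over all other faces. Hence $\Psi(\alpha)=J\alpha+O(\alpha^2)$.

The same estimates apply to $(x_1+\alpha)_+$ in the cube $-1<x_1<0$. For this cube, $x_1=0$ is an outflow facet, so $\Psi(-\alpha)=O(\alpha^2)$. We can therefore fix $\theta\in(0,\frac14)$ with
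$$|\Psi(\alpha)+\Psi(-\alpha)|\ge|J|\theta/2\qquad\text{for }\theta\le\alpha\le2\theta.\tag{5.3}$$

Assume $\varepsilon_1\le\theta$. Let $n$ be the least integer with $n\ge\sqrt d/h$ and $\gamma n\in2\mathbb Z+\alpha$ for some $\alpha\in[\theta,2\theta]$. Consecutive values of $\gamma n$ differ by at most $\theta$, so
$$n\le\sqrt d/h+2/\gamma+2\le C/h.$$
Thus $\ell\simeq h$ and $\gamma\ge\theta\ell$. We may assume $T\le\ell$, and we apply Lemma 3.6 with $\phi_0=\psi$.

Only faces in $P$ contribute to $Q$. Since $|\psi-x_1|\le C\ell^2$, replacing $M'(\psi)$ by $M'(x_1)$ changes $Q$ by $O(\ell^3/\gamma)$, as in Step 3 of the proof of Lemma 3.6.

The plane $x_1=0$ is a mesh plane. By (2.2), $(I-\Pi)M'(x_1)$ is therefore supported in the two layers of cubes containing $x_1=\pm\gamma$, where it is $O(\ell/\gamma^2)$. In these layers, (5.1) gives $[u]=[\Pi\omega]+O(\ell^2\gamma)$. Replacing $[u]$ by $[\Pi\omega]$ thus costs another $O(\ell^3/\gamma)$. By scaling and periodicity,
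$$Q=-\ell^3\gamma^{-2}\big(\Psi(\alpha)+\Psi(-\alpha)\big)+O(\ell^3/\gamma).$$
For small $\gamma$, Lemma 3.6 and (5.3) give $|\mathcal D|\ge c_*Th^3/\gamma^2-CT^2$. Since $\mathcal R\le Th^3/\gamma^2$, this proves (5.2). □

**Remark 5.3.** The worst case is taken over all data allowed in Theorem 3.7, with fixed constants. The extremal interface depends on $h$. We do not claim that these velocities arise from a particular physical objective.

## 6 Conclusion

On quasi-uniform meshes, the worst-case drift of one volume-controlled DG update is of exact order $T^2+\mathcal R$, with or without backward Euler time stepping. In the regime $\gamma\simeq T\simeq h$, the rate improves from $h^{2/3}$ to the optimal $h^2$ on all shape-regular meshes. The drift accumulated over a fixed total time also tends to zero under refinement.

We have not determined whether the factor $\Lambda$ is needed on strongly graded meshes with $\gamma\ll h$, and we make no optimality claim for Theorem 4.1. As in [1], the volume change caused by reinitialization is outside the analysis.

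## Appendix A. Proof of Lemma 5.1

For $a=(a_2,\dots,a_d)\in(0,1)^{d-1}$, define
$$L_a(p):=\sum_F\int_F\Pi_{K_F}p\,ds .$$
Here $F$ runs over the simplices that triangulate $\{0\}\times[0,1]^{d-1}$, $K_F$ is the cone over $F$ with apex $(\frac12,a)$, and $\Pi_{K_F}$ is the $L^2$ projection onto $\mathbb P_k(K_F)$. Since $p$ does not depend on $x_1$, reflection in $x_1=0$ gives $J=L_{a_+}(p)-L_{a_-}(p)$.

First take $p=x_2^{k+1}$. Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $K_F$, with $\lambda_0$ belonging to the apex. Then $x_2=a_2\lambda_0+\sum_{i\ge1}c_i\lambda_i$, where the $c_i$ do not depend on $a$. In barycentric coordinates the projection does not depend on $a$ either. Thus $L_a(p)$ is a polynomial in $a_2$, and the coefficient of $a_2^{k+1}$ is $\sum_F\int_F\Pi_{K_F}(\lambda_0^{k+1})\,ds$.

Let $\pi$ be the monic orthogonal polynomial of degree $k+1$ on $(0,1)$ for the weight $(1-s)^{d-1}$. The section $\{\lambda_0=s\}$ of $K_F$ has area proportional to $(1-s)^{d-1}$. The mean of any $v\in\mathbb P_k$ over this section is a polynomial of degree at most $k$ in $s$. Hence $\pi(\lambda_0)\perp\mathbb P_k(K_F)$, and
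$$\Pi_{K_F}(\lambda_0^{k+1})=\lambda_0^{k+1}-\pi(\lambda_0).$$
The coefficient above therefore equals $-\pi(0)$. It is nonzero because all zeros of $\pi$ lie in $(0,1)$.

So $L_a(p)$ is not constant in $a$, and we can choose $a_\pm$ with $J\ne0$. Finally, $J$ is a continuous linear functional of $p\in L^1((0,1)^{d-1})$. By density, $p$ can be replaced by a function in $C_c^\infty((0,1)^{d-1})$. □
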